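\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}[section]
\numberwithin{equation}{section}

\title{Extreme-Mode Selection and Four-Cluster States\\ in Symmetric Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider self-attention dynamics on the unit sphere with weights $Q^\top K=V=V^\top$, where $V$ is an arbitrary symmetric matrix. We prove that, above an inverse temperature depending on $V$ alone, almost every trajectory converges to a configuration lying exactly in the sum of the top and bottom eigenspaces of $V$. The number of tokens is unrestricted, and no cone condition is imposed on the data. For generic $V$ we also determine the shape of the limit. If the positive end of the spectrum dominates, or if $V$ is negative definite, the tokens collapse onto one line. In the remaining, indefinite regime they form at most four clusters, and both ends of the spectrum can be selected at once. We give a criterion on the cluster populations for these states to be attractors. For $n$ up to exponentially large in the inverse temperature, this regime has exactly $4^n-2\cdot3^n+2^{n+1}$ attractors.
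\end{abstract}

%=====================================================================
\section{Introduction}

A stack of attention layers \cite{Vaswani} moves a collection of tokens through a representation space, and one would like to read off from the weights where the tokens end up. When depth is treated as time and normalization as a projection onto the sphere, this becomes a question about an interacting particle system \cite{GLPR}. Under the symmetry assumption $Q^\top K=V=V^\top$ on the query, key and value matrices, the system is
\begin{equation}\label{ODE}
\dot x_i=P_{x_i}^\perp\Big(\frac1{Z_i}\sum_{j=1}^n e^{\beta\langle x_i,Vx_j\rangle}Vx_j\Big),\qquad
Z_i:=\sum_{j=1}^n e^{\beta\langle x_i,Vx_j\rangle},\qquad i\in[n].
\end{equation}
Here $x_i\in\mathbb S^{d-1}$, $P_x^\perp y:=y-\langle x,y\rangle x$, and $\beta>0$ is the inverse temperature. Throughout, $n,d\ge2$, the eigenvalues of $V$ are $\lambda_1\ge\dots\ge\lambda_d$, and $e_1,\dots,e_d$ is a corresponding orthonormal eigenbasis.

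One line of work on \eqref{ODE} concerns the isotropic case $V=I$, where almost every trajectory reaches consensus \cite{MTG,GLPR,CRMB,PRY}. A second line allows anisotropic weights and studies particular equilibria. Burger et al.\ \cite{BKKRW} analyze optimizers and stationary points of the mean-field energy. Altafini \cite{Alt} determines the local stability of states supported on one eigendirection; see \cite{Alt2} for discrete time. He also observes further stable clustered states numerically and leaves their analysis open. A third line treats the mean-field equation at low temperature, on time intervals of length up to order $\log\beta$ \cite{BPA,ABRR}. The simulations in \cite{ABRR} indicate a later phase, governed either by the largest eigenvalue of $V$ or by the eigenvalue of largest modulus.

Our starting point is the work of Kuehn and Yoon \cite{KY}, who ask which eigendirections \eqref{ODE} selects and with what geometry. They obtain global results in two situations: a dominant positive eigenvalue with one-sided initial data, and a negative definite matrix with two tokens. This leaves out general initial data in the first situation and $n\ge3$ in the second. It also leaves out every indefinite matrix whose negative end dominates, which for large $d$ is nearly half of the Gaussian orthogonal ensemble. We therefore ask:
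\begin{center}
For an arbitrary symmetric $V$ and arbitrarily many tokens,\\ what are the possible limits of a generic trajectory?
\end{center}
We answer this question for sharp attention, that is, for $\beta\ge\beta_0(V)$. It is essential that $\beta_0$ does not depend on $n$. For large $n$, differences in population can offset any of the factors $e^{\beta\langle x_i,Vx_j\rangle}$, so the softmax cannot be replaced by a maximum.

The contribution has three parts. First, for every symmetric $V$, all modes strictly between $\lambda_d$ and $\lambda_1$ vanish in the limit, for every token and almost every initial datum (Theorem~\ref{thm:main}). In the two regimes of \cite{KY}, only the mode predicted there survives. Second, when $0<\lambda_1<-\lambda_d$ and both eigenvalues are simple, the limit consists of at most four clusters, located near $\pm e_1$ and $\pm e_d$ (Theorem~\ref{thm:four}). Third, we decide which distributions of the tokens among these four poles give attractors, outside a narrow transition window (Theorem~\ref{thm:pop}). In particular, for every $n\ge3$, selection of a single eigendirection fails on an open set of initial data in this regime. Thus there is a third scenario besides alignment and polarization, and for generic $V$ and sharp attention there is no fourth.

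The thresholds are obtained by compactness, and we do not compute them. We make no claim for moderate $\beta$, where the conclusions can fail (Remark~\ref{rem:small}).

The paper is organized as follows. Section~\ref{sec:prelim} reduces the problem to second-order critical points of the energy and recalls related results. Section~\ref{sec:test} introduces the test fields used to exclude such points. Section~\ref{sec:global} states the global selection theorem, and Section~\ref{sec:mixed} treats the four-cluster states. Section~\ref{sec:concl} concludes. Complete proofs of the three theorems are given in the appendices.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Gradient-flow structure and generic limits}

For a configuration $X=(x_i)\in(\mathbb S^{d-1})^n$, write
\[
T_{ij}:=\langle x_i,Vx_j\rangle,\qquad w_{ij}:=e^{\beta T_{ij}},\qquad c_{i,k}:=\langle x_i,e_k\rangle,\qquad E_\beta(X):=\frac1{2\beta}\sum_{i,j}w_{ij}.
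\]
Sums over pairs are over ordered pairs and include $i=j$. The system \eqref{ODE} is the gradient ascent of $E_\beta$ in the metric $\sum_iZ_i|u_i|^2$ \cite{GLPR}. For a tangent field $u=(u_i)$, with $u_i\perp x_i$, the first two derivatives of $T_{ij}$ along the geodesic with velocity $u$ are
\[
\ell_{ij}(u):=\langle u_i,Vx_j\rangle+\langle u_j,Vx_i\rangle,\qquad
q_{ij}(u):=2\langle u_i,Vu_j\rangle-T_{ij}\big(|u_i|^2+|u_j|^2\big).
\]
Hence the differential and the Hessian of the energy are
\begin{equation}\label{hess}
dE_\beta(u)=\frac12\sum_{i,j}w_{ij}\ell_{ij}(u),\qquad
H(u)=\frac12\sum_{i,j}w_{ij}\big(q_{ij}(u)+\beta\ell_{ij}(u)^2\big).
\end{equation}
We call $X$ \emph{second-order critical} if $dE_\beta(u)=0$ and $H(u)\le0$ for all $u$.

\begin{lemma}[Generic limits]\label{lem:generic}
Every solution of \eqref{ODE} converges to an equilibrium. For almost every initial datum, the limit is second-order critical.
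\end{lemma}

\begin{proof}
This is standard. The energy is real analytic on a compact manifold, so its gradient trajectories converge \cite{Loj}. If $H(u)>0$ for some $u$ at an equilibrium, then the linearization has a positive eigenvalue. By the center-stable manifold theorem \cite[Thm.~III.7]{Shub}, the initial data converging to such equilibria form a null set; see \cite[Lemma~A.1]{GLPR}.
\end{proof}

\subsection{Related dynamical results}

The following are the global results closest to ours, specialized to \eqref{ODE}. They are not used in the proofs of our theorems.

\begin{result}[Isotropic consensus \cite{MTG,CRMB,PRY}]\label{res:iso}
If $V=I$, then for all $\beta>0$ and $n,d\ge2$ every second-order critical configuration satisfies $x_1=\dots=x_n$.
\end{result}

For anisotropic weights, the finite-particle results restrict either the data or the number of tokens.

\begin{result}[Selection of one mode {\cite[Thm.~6.1, 6.4]{KY}}]
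If $\lambda_1>\max_{k\ge2}|\lambda_k|$ and $c_{i,1}(0)>0$ for all $i$, then all tokens converge to $e_1$. If $n=2$, $\lambda_1<0$ and $\lambda_d$ is simple, then almost every trajectory converges to $\pm(e_d,-e_d)$.
\end{result}

The mean-field result allows indefinite weights, but restricts the time horizon.

\begin{result}[Transient concentration {\cite[Thm.~1]{ABRR}}]
Let $V$ be invertible, and let the initial law have a continuous positive density. Then the mean-field solution at time $t$ is within $W_2$-distance $Ce^{Ct}\sqrt{\log(1+\beta)/\beta}+Ce^{-ct}$ of a measure supported on the top eigenspace of $V^2$.
\end{result}

%=====================================================================
\section{Second variation and modal test fields}\label{sec:test}

Let $X$ be second-order critical. Take finitely many tangent fields $u^1,\dots,u^m$, called \emph{test fields}, and one more tangent field $v$, called the \emph{multiplier}. By \eqref{hess},
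\begin{equation}\label{master}
\sum_{i,j}w_{ij}\big(A_{ij}+\beta B_{ij}\big)\le0,\qquad
A_{ij}:=\ell_{ij}(v)+\sum_{l}q_{ij}(u^l),\quad B_{ij}:=\sum_{l}\ell_{ij}(u^l)^2.
\end{equation}
We aim to contradict \eqref{master} pair by pair, since such an argument does not see $n$. Summing the Hessian over projected constant fields is a known device in isotropic synchronization \cite{MTG,MB,CRMB}. Here there are many stable states, and the fields have to vanish on all of them. We arrange this by weighting each token with its mass in the modes that we want to exclude.

\subsection{Dilations and tilts}

Let $\Pi$ be the orthogonal projection onto a sum of eigenspaces of $V$, and set
\[
z_i:=\Pi x_i,\qquad p_i:=|z_i|^2,\qquad S_{ij}:=p_i+p_j,\qquad N_{ij}:=2\langle z_i,Vz_j\rangle-T_{ij}S_{ij}.
\]
The \emph{dilation} is the field $r_i:=z_i-p_ix_i$. Since $\Pi$ commutes with $V$, direct expansion gives
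\begin{equation}\label{dil}
\begin{gathered}
2\langle r_i,Vx_j\rangle=N_{ij}+T_{ij}(p_j-p_i),\\
\ell_{ij}(r)=N_{ij},\qquad q_{ij}(r)-\ell_{ij}(r)=-N_{ij}S_{ij}.
\end{gathered}
\end{equation}

Next, let $\Gamma$ be a positive semidefinite $n\times n$ matrix, factored as $\Gamma_{ij}=\sum_lf^l_if^l_j$. The \emph{tilt} $(e_k,\Gamma)$ is the family of test fields $u^l_i:=f^l_iP_{x_i}^\perp e_k$. Its contribution to $A_{ij}$ is
\begin{equation}\label{tilt}
2\Gamma_{ij}\big[\lambda_k(1-c_{i,k}^2-c_{j,k}^2)+T_{ij}c_{i,k}c_{j,k}\big]
-T_{ij}\big[\Gamma_{ii}(1-c_{i,k}^2)+\Gamma_{jj}(1-c_{j,k}^2)\big].
\end{equation}

Finally, let $\mathcal G$ be spanned by some of the $e_k$, and let $\gamma\in(0,1]$. The \emph{independent tilts along $\mathcal G$} are the tilts $(e_k,\gamma\operatorname{diag}(p_i^2))$ with $e_k\in\mathcal G$. Let $y_i$ be the projection of $x_i$ onto $\mathcal G$. If the test fields include these tilts and the dilation, then
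\begin{equation}\label{Blower}
B_{ij}\ge\gamma\big(N_{ij}^2+p_i^2|Vy_j-T_{ij}y_i|^2+p_j^2|Vy_i-T_{ij}y_j|^2\big).
\end{equation}
This holds also for $i=j$, where the tilts contribute twice the amount displayed.

\subsection{Absorption at low temperature}

For large $\beta$, the sign of $A_{ij}$ matters only where $B_{ij}$ vanishes.

\begin{lemma}[Absorption]\label{lem:absorb}
Let $\mathcal A,\mathcal A',\mathcal B$ be continuous functions on a compact space. Suppose that $\mathcal B\ge0$, and that $\mathcal A>0$ on $\{\mathcal B=0\}$. Then there are $\gamma\in(0,1]$ and $c,\beta_0>0$ such that $\mathcal A+\gamma\mathcal A'+\beta\gamma\mathcal B\ge c$ for all $\beta\ge\beta_0$.
\end{lemma}

\begin{proof}
The open sets $\{\mathcal A+m\mathcal B>0\}$, $m\in\mathbb N$, increase and cover the space. Hence $\mathcal A+m\mathcal B\ge2c>0$ for some $m$. Choose $\gamma$ with $\gamma|\mathcal A'|\le c$, and put $\beta_0:=m/\gamma$.
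\end{proof}

%=====================================================================
\section{Global selection of the extreme eigenspaces}\label{sec:global}

Let $\mathcal E_+:=\ker(V-\lambda_1I)$ and $\mathcal E_-:=\ker(V-\lambda_dI)$. Every symmetric matrix with $\lambda_1\neq0$ belongs to exactly one of three regimes, to which we attach the subspace
\[
\mathcal F:=\begin{cases}
\mathcal E_+&\text{if }\lambda_1>-\lambda_d\quad\text{(positive-dominant)},\\
\mathcal E_+\oplus\mathcal E_-&\text{if }0<\lambda_1\le-\lambda_d\quad\text{(mixed)},\\
\mathcal E_-&\text{if }\lambda_1<0\quad\text{(negative-definite)}.
\end{cases}
\]
In the first two regimes we fix a relative gap $\eta\in(0,1)$. It is chosen so that the eigenvalues of $V$ on $\mathcal F^\perp$ satisfy $|\lambda_k|\le(1-\eta)\lambda_1$ in the first regime, and $(1-\eta)\lambda_d\le\lambda_k\le(1-\eta)\lambda_1$ in the second. Such an $\eta$ always exists.

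\begin{theorem}[Almost-everywhere selection of the extreme eigenspaces]\label{thm:main}
For every symmetric matrix $V$ there is $\beta_0$ such that the following holds for all $\beta\ge\beta_0$ and all $n\ge2$. Let $X$ be second-order critical.
\begin{enumerate}
\item If $\lambda_1\ne0$, then $x_i\in\mathcal F$ for all $i\in[n]$.
\item If $\lambda_1=0$, then either all tokens lie in $\mathcal E_+$ or all tokens lie in $\mathcal E_-$.
\end{enumerate}
In particular, this describes the limit of almost every trajectory of \eqref{ODE}. If $\lambda_1>0$, then $\beta_0$ depends only on $\lambda_1$, $\|V\|_{\mathrm{op}}$, $\eta$ and $\dim\mathcal F$, and not otherwise on $d$.
\end{theorem}

\begin{proof}[Sketch of proof]
Let $\Pi$ project onto $\mathcal F^\perp$. We choose fields for which $A_{ij}$ and the lower bound \eqref{Blower} are both of order $S_{ij}^2$. After division by $S_{ij}^2$, they become continuous functions on a compact set, which also accounts for tokens arbitrarily close to $\mathcal F$. For $\lambda_1>0$ we tilt the positive interior modes toward $e_1$ and the negative ones toward $e_d$. This makes $A_{ij}$ positive wherever the lower bound vanishes. Lemma~\ref{lem:absorb} and \eqref{master} then force $S_{ij}=0$ for all pairs. For $\lambda_1<0$ some pairs have the wrong sign, and we show that they carry an exponentially small share of the weight. The complete proof is in Appendix~\ref{app:global}.
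\end{proof}

Consider the positive-dominant and negative-definite regimes. If $\dim\mathcal F=1$, the generic limit is a pure-mode state $x_i=\pm e_1$ or $x_i=\pm e_d$, whose local stability is analyzed in \cite[Section~5]{KY}. For sharp attention, this covers the mixed-sign data of \cite[Section~7.1]{KY} and proves the many-particle selection suggested by the experiments in \cite[Section~7.3]{KY}. If the dominant eigenvalue is positive and multiple, Result~\ref{res:iso} applied on $\mathcal E_+$ shows that the generic limit is a consensus state.

\begin{remark}[A lower bound on $\beta$ is necessary]\label{rem:small}
Let $\lambda_1<0$, let $\lambda_d$ be simple, and let $n$ be odd. In a state $x_i=\pm e_d$, the two groups have sizes $n_+>n_-$ with $n_+\ge2$. Moving two tokens of the larger group with opposite unit velocities gives
\[
H=2|\lambda_d|\big(n_+e^{-\beta|\lambda_d|}-n_-e^{\beta|\lambda_d|}\big).
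\]
This is positive if $2\beta|\lambda_d|<\log\frac{n+1}{n-1}$. For such $\beta$, almost no trajectory converges to a configuration in $\mathcal E_-$.
\end{remark}

%=====================================================================
\section{Mixed-mode equilibria and their stability}\label{sec:mixed}

In the mixed regime, Theorem~\ref{thm:main} leaves room for a continuum of token positions. We now assume that
\begin{equation}\label{generic}
0<\lambda_1<-\lambda_d,\qquad \lambda_1\text{ and }\lambda_d\text{ are simple}.
\end{equation}
Throughout this section, $\varepsilon>0$ is any number that is sufficiently small in terms of $\lambda_1,\lambda_d,\eta$. The threshold $\beta_0$ depends only on $\lambda_1,\lambda_d,\eta$ and $\varepsilon$.

\subsection{Collapse to at most four clusters}

We call the points $\pm e_1,\pm e_d$ \emph{poles}. A \emph{pattern} $\mathbf a=(a_i)_{i\in[n]}$ assigns a pole to each token. With $\operatorname{dist}$ denoting geodesic distance, set
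\[
\mathcal U_{\mathbf a}:=\big\{X:\ \operatorname{dist}(x_i,a_i)\le\varepsilon\beta^{-1/2}\ \text{ for all }i\in[n]\big\}.
\]

\begin{theorem}[Four-cluster structure]\label{thm:four}
Assume \eqref{generic}, and let $\beta\ge\beta_0$ and $n\ge2$. Every second-order critical configuration lies in the plane $\operatorname{span}\{e_1,e_d\}$, belongs to $\mathcal U_{\mathbf a}$ for some pattern $\mathbf a$, and satisfies $x_i=x_j$ whenever $a_i=a_j$. Hence almost every trajectory converges to at most four clusters.
\end{theorem}

\begin{proof}[Sketch of proof]
By Theorem~\ref{thm:main} the tokens lie on a circle. The clusters need not sit exactly at the poles, because those on one axis pull on those on the other. We therefore dilate the angular offsets only outside a small neighborhood of the poles. The cutoff creates negative terms in \eqref{master}. Near a pole with a single cluster, the cutoff can be placed so as to avoid them. Near a pole with two distinct tokens, a fourth-derivative argument shows that these tokens attend substantially to tokens at distance of order $\beta^{-1/2}$ from the axis. The latter pairs outweigh the negative terms. The complete proof is in Appendices~\ref{app:crowd}--\ref{app:four}.
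\end{proof}

\subsection{Stability thresholds for the cluster populations}

The \emph{partner} of a pole $a$ is $a^*:=Va/|Va|$. Thus each of $\pm e_1$ is its own partner, while $e_d$ and $-e_d$ are partners of each other. For a pattern with $n_a$ tokens at the pole $a$, define the \emph{margin}
\[
\mathfrak m(\mathbf a):=\min_{a:\,n_a>0}\ \log\frac{n_{a^*}e^{\beta\langle a,Va^*\rangle}}{\sum_{b\ne a^*}n_be^{\beta\langle a,Vb\rangle}}\ \in[-\infty,\infty].
\]
It is positive when every occupied pole gives most of its attention to its partner. For a pattern on the single axis $\pm e_p$, this is the imbalance condition $|\log(n_+/n_-)|<2\beta|\lambda_p|$ of \cite[Remark~5.3]{KY}.

\begin{theorem}[Attracting patterns]\label{thm:pop}
Assume \eqref{generic}, and let $\beta\ge\beta_0$ and $n\ge2$.
\begin{enumerate}
\item If $\mathfrak m(\mathbf a)\ge\sqrt\beta$, then $\mathcal U_{\mathbf a}$ contains exactly one equilibrium, and it is exponentially stable.
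\item If $\mathfrak m(\mathbf a)\le-\sqrt\beta$, then $\mathcal U_{\mathbf a}$ contains no second-order critical configuration.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
In the first case, the energy is strictly geodesically concave on $\mathcal U_{\mathbf a}$, and a compact subset of $\mathcal U_{\mathbf a}$ is forward invariant. In the second case, moving one token at a pole that neglects its partner gives a positive Hessian direction. The complete proof is in Appendix~\ref{app:pop}.
\end{proof}

The margin varies on the scale $\beta$, so the undecided window has relative width of order $\beta^{-1/2}$. No pattern falls into it unless $n$ is exponentially large.

\begin{corollary}[Coexistence of two modes and the number of attractors]\label{cor:count}
Assume \eqref{generic}, and let $\beta\ge\beta_0$.
\begin{enumerate}
\item For every $n\ge3$, a nonempty open set of initial data converges to three clusters whose span is $\operatorname{span}\{e_1,e_d\}$. For every $n\ge4$, the same holds with four clusters.
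\item If $2\le n\le e^{\beta\lambda_1/2}$, there are exactly
\[
4^n-2\cdot3^n+2^{n+1}
\]
second-order critical configurations. All are exponentially stable, and almost every trajectory converges to one of them.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\langle a,Va^*\rangle\ge\lambda_1$, and $\langle a,Vb\rangle\le0$ for $b\ne a^*$. Hence
\[
\mathfrak m(\mathbf a)\ge\beta\lambda_1+\min_{a:\,n_a>0}\log(n_{a^*}/n).
\]
For the first assertion, distribute the tokens as evenly as possible over $e_1,e_d,-e_d$, or over all four poles. Then $\mathfrak m\ge\beta\lambda_1-\log8\ge\sqrt\beta$.

For the second assertion, $\mathfrak m=-\infty$ if exactly one of $\pm e_d$ is occupied. Otherwise $\mathfrak m\ge\beta\lambda_1/2\ge\sqrt\beta$. There are $2^n$ patterns that use neither of $\pm e_d$, and $4^n-2\cdot3^n+2^n$ that use both. Now apply Theorems~\ref{thm:four} and~\ref{thm:pop} and Lemma~\ref{lem:generic}.
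\end{proof}

Thus the two terminal phases observed in \cite{ABRR} are not mutually exclusive: the eigenvector of the largest eigenvalue and that of largest modulus can both persist in the same attractor.

%=====================================================================
\section{Conclusion}\label{sec:concl}

With sharp attention, symmetric self-attention discards every mode except the two ends of the spectrum, however many tokens there are. For a generic matrix, the limit lies on the line through $e_1$ in the positive-dominant regime and on the line through $e_d$ in the negative-definite regime. In the mixed regime it consists of at most four clusters in the plane of $e_1$ and $e_d$.

Several questions remain. One is to classify the limits at moderate $\beta$, where Remark~\ref{rem:small} shows that the parity of $n$ plays a role. Another is to describe the geometry inside $\mathcal F$ in the remaining nongeneric cases, such as $\lambda_1=-\lambda_d$ or multiple $\lambda_d$. Finally, the attractors of Theorem~\ref{thm:pop} are hyperbolic, so each survives small asymmetric perturbations of the weights. We do not know whether the almost-everywhere statements survive such perturbations uniformly in $n$.

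%=====================================================================
\appendix
\section{Proofs for Section~\ref{sec:global}}\label{app:global}

In this appendix, $X$ is second-order critical and $\mu:=\|V\|_{\mathrm{op}}$. When $\lambda_1\neq0$, we let $\Pi$ project onto $\mathcal F^\perp$, and we must show that all $p_i$ vanish. For a fixed pair we write $T,S,N$ for $T_{ij},S_{ij},N_{ij}$. All fields used in the first two subsections vanish at tokens with $p_i=0$, so pairs with $S=0$ contribute nothing to \eqref{master}.

\subsection{Proof of Theorem~\ref{thm:main} for $\lambda_1>0$}

\noindent\textbf{Step 1 (A compact set of pair variables):}
Put $\lambda:=\lambda_1$, and write $V\Pi=\lambda U-\mu W$ as follows. In the mixed regime, where $\mu=-\lambda_d$, let $\lambda U$ and $\mu W$ be the positive and negative parts of $V\Pi$. In the positive-dominant regime, where $\mu=\lambda$, let $W:=0$. In both cases,
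\[
W\succeq0,\qquad |U|+W\preceq(1-\eta)I.
\]
Set $\vartheta_i:=\langle z_i,Wz_i\rangle/p_i$, with $\vartheta_i:=0$ if $p_i=0$. Set also $g_i:=\sqrt{1-\vartheta_i}$ and $y_i:=x_i-z_i$. For a pair with $S>0$, define
\[
\hat p_i:=\frac{p_i}S,\quad\hat p_j:=\frac{p_j}S,\quad
\alpha:=\frac{2\langle z_i,Uz_j\rangle}S,\quad\omega:=\frac{2\langle z_i,Wz_j\rangle}S,\quad\bar\vartheta:=\frac{\vartheta_i+\vartheta_j}2.
\]
Then $N/S=\lambda\alpha-\mu\omega-T$. We have $\langle z_i,|U|z_i\rangle\le(g_i^2-\eta)p_i$ and $(g_i^2-\eta)(g_j^2-\eta)\le(g_ig_j-\eta)^2$. The Cauchy--Schwarz inequality and the bound $S\le2$ therefore give
\begin{equation}\label{constr}
\begin{gathered}
|\alpha|\le2\sqrt{\hat p_i\hat p_j}\,(g_ig_j-\eta),\qquad|\omega|\le2\sqrt{\hat p_i\hat p_j}\,\bar\vartheta,\\
0\le1-|y_i|^2\le2\hat p_i,\qquad0\le1-|y_j|^2\le2\hat p_j.
\end{gathered}
\end{equation}
Let $\mathcal K$ be the set of all tuples $(y_i,y_j,\hat p_i,\hat p_j,\vartheta_i,\vartheta_j,\alpha,\omega,T,\mathbf 1_{i=j})$ satisfying \eqref{constr} and
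\[
y_i,y_j\in\mathcal F,\quad\hat p_i=1-\hat p_j\in[0,1],\quad\vartheta_i,\vartheta_j\in[0,1-\eta],\quad|T|\le\mu,\quad\mathbf 1_{i=j}\in\{0,1\}.
\]
In the positive-dominant regime we also require $\vartheta_i=\vartheta_j=0$. The set $\mathcal K$ is compact, and on it
\begin{equation}\label{simple}
|\alpha|\le g_ig_j-\eta\le1-\bar\vartheta-\eta,\qquad|\omega|\le\bar\vartheta.
\end{equation}

\medskip\noindent\textbf{Step 2 (Choice of the fields):}
Write $c_i:=c_{i,1}$, $s_i:=\sqrt{1-c_i^2}$ and $c_i^\pm:=\max(\pm c_i,0)$. Define
\[
\kappa_{ij}:=s_is_j+c_i^+c_j^++c_i^-c_j^-,\qquad
\Gamma^+_{ij}:=p_ip_jg_ig_j,\qquad
\Gamma^-_{ij}:=p_ip_j\,\frac{2\langle z_i,Wz_j\rangle}{p_i+p_j}\,\kappa_{ij},
\]
with $\Gamma^-_{ij}:=0$ if $p_ip_j=0$. The matrix $\Gamma^-$ is positive semidefinite by the Schur product theorem, because $(p_i+p_j)^{-1}=\int_0^\infty e^{-\tau p_i}e^{-\tau p_j}\,d\tau$. Its diagonal entries are $p_i^2\vartheta_i$.

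As test fields we take the dilation, the tilts $(e_1,\Gamma^+)$ and $(e_d,\Gamma^-)$, and the independent tilts along $\mathcal F$. As multiplier we take
\[
v_i:=-r_i-2p_i\Theta_ir_i,\qquad\Theta_i:=g_i^2s_i^2+\vartheta_i=s_i^2+c_i^2\vartheta_i.
\]
By \eqref{dil}--\eqref{Blower},
\[
A_{ij}=S^2(\mathcal A+\gamma\mathcal A'),\qquad B_{ij}\ge\gamma S^2\mathcal B.
\]
Here $\gamma\mathcal A'$ is the contribution of the independent tilts, and
\[
\mathcal B:=(\lambda\alpha-\mu\omega-T)^2+\hat p_i^2|Vy_j-Ty_i|^2+\hat p_j^2|Vy_i-Ty_j|^2.
\]
The formulas \eqref{dil} and \eqref{tilt} define $\mathcal A$ and $\mathcal A'$ as continuous functions on $\mathcal K$. Note that in the positive-dominant regime $\Gamma^-=0$, so the coordinates $c_{i,d}$ do not enter.

\medskip\noindent\textbf{Step 3 (The zero set of $\mathcal B$):}
Suppose that $\mathcal B=0$. Then $T=\lambda\alpha-\mu\omega$, and \eqref{simple} gives $|T|\le(1-\eta)\mu$.

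If $\hat p_j=0$, then \eqref{constr} yields $T=0$ and $|y_j|=1$, while $\mathcal B=0$ yields $Vy_j=0$. This is impossible because $V$ is invertible on $\mathcal F$. By symmetry, $\hat p_i\hat p_j>0$. Hence
\[
Vy_j=Ty_i,\qquad Vy_i=Ty_j.
\]
In the mixed regime, $|T|<\mu$ now forces $c_{i,d}=c_{j,d}=0$. In both regimes, the $e_1$-components give $\lambda c_i^2=Tc_ic_j=\lambda c_j^2$. Write $c^2$ for the common value of $c_i^2$ and $c_j^2$, and put $s^2:=1-c^2$. If $c^2>0$, then either $c_j=c_i$ and $T=\lambda$, or $c_j=-c_i$ and $T=-\lambda$. In all cases, $\kappa_{ij}=s^2+c^2\mathbf 1_{c_i=c_j}$.

\medskip\noindent\textbf{Step 4 (Positivity on the zero set):}
On $\{\mathcal B=0\}$, the dilation and the part $-r$ of the multiplier together contribute $0$ to $\mathcal A$. The two tilts and the rest of the multiplier contribute, respectively,
\begin{gather*}
2\hat p_i\hat p_j\lambda g_ig_js^2-Ts^2(\hat p_i^2g_i^2+\hat p_j^2g_j^2),\\
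-2\hat p_i\hat p_j\mu\omega\kappa_{ij}-T(\hat p_i^2\vartheta_i+\hat p_j^2\vartheta_j),\\
T(\hat p_i^2\Theta_i+\hat p_j^2\Theta_j)-T\hat p_i\hat p_j(\Theta_i+\Theta_j).
\end{gather*}
The terms in $\hat p_i^2$ and $\hat p_j^2$ cancel. Using $\mu\omega+T=\lambda\alpha$, we obtain
\[
\frac{\mathcal A}{2\hat p_i\hat p_j}=s^2\lambda(g_ig_j-\alpha)+c^2\big(-\mu\omega\mathbf 1_{c_i=c_j}-T\bar\vartheta\big).
\]
By \eqref{simple}, the coefficient of $s^2$ is at least $\lambda\eta$. Suppose that $c^2>0$. If $T=\lambda$, the coefficient of $c^2$ is $\lambda(1-\alpha-\bar\vartheta)\ge\lambda\eta$. If $T=-\lambda$, it is $\lambda\bar\vartheta$. This is positive, because $\lambda=|T|\le\lambda(1-\eta)+\mu\bar\vartheta$.

Thus $\mathcal A>0$ on $\{\mathcal B=0\}$. Choose $\gamma$ and $\beta_0$ by Lemma~\ref{lem:absorb}. For $\beta\ge\beta_0$, every pair with $S>0$ contributes a positive term to \eqref{master}, so there is no such pair. The set $\mathcal K$ and the three functions depend only on $\lambda,\mu,\eta$ and the dimensions of the eigenspaces making up $\mathcal F$. This gives the stated dependence of $\beta_0$.\qed

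\subsection{Proof of Theorem~\ref{thm:main} for $\lambda_1<0$}

Put $b_i:=-T_{ii}\in[|\lambda_1|,\mu]$, $\delta:=|\lambda_1|/(4\mu)$ and $\delta':=|\lambda_1|\delta^2/32$. Since $V\preceq0$,
\begin{equation}\label{rev}
w_{ij}^2\ge w_{ii}w_{jj}.
\end{equation}

\noindent\textbf{Step 1 (Tokens near an eigenvector hardly attend to themselves):}
Suppose first that $|x_i-x_j|<\delta$ for all $i,j$. Then all $T_{ij}$ are negative. Rotating $x_1$ to $x_2$ in their common plane, we find unit vectors $h_1\perp x_1$ and $h_2\perp x_2$ with $|h_1-h_2|<\delta$. In particular, $\langle h_1,Vh_2\rangle<0$. Take $u_1:=h_1/\sqrt{w_{11}}$, $u_2:=-h_2/\sqrt{w_{22}}$, and $u_i:=0$ otherwise. By \eqref{hess} and \eqref{rev},
\[
H(u)\ge\langle h_1-h_2,V(h_1-h_2)\rangle+b_1+b_2\ge2|\lambda_1|-\mu\delta^2>0,
\]
a contradiction. So for each $i$ there is $j$ with $|x_j-x_i|\ge\delta/2$. If $|Vx_i+b_ix_i|<\delta'$, then $T_{ij}-T_{ii}\ge\frac12b_i|x_j-x_i|^2-2\delta'\ge2\delta'$. Therefore
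\begin{equation}\label{self}
|Vx_i+b_ix_i|<\delta'\quad\Longrightarrow\quad w_{ii}\le e^{-2\beta\delta'}Z_i.
\end{equation}

\noindent\textbf{Step 2 (Labels and exceptional pairs):}
Let $C_i:=\{j:|x_j-x_i|<\delta\}$ and $\varphi_i:=Z_i^{-1}\sum_{j\in C_i}w_{ij}$. Put $\chi_i:=1$ if $\varphi_i>e^{-\beta|\lambda_1|}$, and $\chi_i:=0$ otherwise.

Suppose that $|x_i+x_j|<\delta$. Then $T_{il}\le-|\lambda_1|/2$ for $l\in C_i$, and $T_{il}\ge|\lambda_1|/2$ for $l\in C_j$. Hence $\varphi_i\le e^{-\beta|\lambda_1|}|C_i|/|C_j|$. By symmetry, $\varphi_i\varphi_j\le e^{-2\beta|\lambda_1|}$. Thus
\begin{equation}\label{labels}
|x_i+x_j|<\delta\quad\Longrightarrow\quad\chi_i+\chi_j\le1.
\end{equation}
Call a pair \emph{exceptional} if $p_i,p_j>1/2$ and one of the following holds:
\begin{itemize}
\item $|x_i-x_j|<\delta$ and $\chi_i\chi_j=0$;
\item $i=j$ and $|Vx_i+b_ix_i|<\delta'$.
\end{itemize}
We have $\sum_{p_i>1/2}Z_i\le4\sum_{i,j}w_{ij}S_{ij}^2$. So \eqref{self} and the definition of $\chi_i$ give
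\begin{equation}\label{exc}
\sum_{\text{exceptional}}w_{ij}\le4\big(2e^{-\beta|\lambda_1|}+e^{-2\beta\delta'}\big)\sum_{i,j}w_{ij}S_{ij}^2.
\end{equation}

\noindent\textbf{Step 3 (Positivity on the other pairs):}
Take the multiplier $-r$. As test fields take the dilation, the independent tilts along $\mathbb R^d$, and the tilt $(e_d,\Gamma)$ with
\[
\Gamma_{ij}:=p_ip_j\Big(\langle x_i,x_j\rangle+\tfrac32\chi_i\big(\mu/b_i-1\big)\mathbf 1_{i=j}\Big).
\]
Consider the tuples $(x_i,x_j,\hat z_i,\hat z_j,\chi_i,\chi_j,\mathbf 1_{i=j})$ with
\[
\hat z_i,\hat z_j\in\mathcal F^\perp,\qquad|\hat z_i|^2+|\hat z_j|^2=1,\qquad(\Pi x_i,\Pi x_j)=\sqrt S\,(\hat z_i,\hat z_j),
\]
where $S=0$ is allowed. Those that satisfy \eqref{labels} and are not exceptional form a compact set $\mathcal K$ depending only on $V$. As before, $A_{ij}=S^2(\mathcal A+\gamma\mathcal A')$ and $B_{ij}\ge\gamma S^2\mathcal B$ with continuous functions on $\mathcal K$, where now
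\[
\mathcal B:=\big(2\langle\hat z_i,V\hat z_j\rangle-T\big)^2+|\hat z_i|^4|Vx_j-Tx_i|^2+|\hat z_j|^4|Vx_i-Tx_j|^2.
\]

Suppose that $\mathcal B=0$. Then $|T|<\mu$. If $\hat z_j=0$, we get $T=0$ and $Vx_j=0$, which is impossible; the same applies to $\hat z_i$. Thus $Vx_j=Tx_i$ and $Vx_i=Tx_j$. As $V$ is negative definite, it follows that
\[
Vx_i=-b_ix_i,\qquad b_i<\mu,\qquad x_j=\sigma x_i,\qquad T=-\sigma b_i
\]
for some $\sigma\in\{\pm1\}$. In particular, $p_i=p_j=1$ and $c_{i,d}=c_{j,d}=0$. The tuple is not exceptional, so $\mathbf 1_{i=j}=0$, and \eqref{tilt} gives
\[
4\mathcal A=\sigma(\mu-b_i)\big(\tfrac32(\chi_i+\chi_j)-2\big).
\]
For $\sigma=-1$ this is positive by \eqref{labels}. For $\sigma=1$ it is positive because a tuple that is not exceptional has $\chi_i=\chi_j=1$.

By Lemma~\ref{lem:absorb}, $A_{ij}+\beta B_{ij}\ge cS_{ij}^2$ on all pairs that are not exceptional, provided $\beta$ is large. On exceptional pairs, $A_{ij}+\beta B_{ij}\ge cS_{ij}^2-C$ with $C=C(V)$. For large $\beta$, \eqref{master} and \eqref{exc} then force $\sum_{i,j}w_{ij}S_{ij}^2=0$.\qed

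\subsection{Proof of Theorem~\ref{thm:main} for $\lambda_1=0$}

Call a token \emph{free} if it has a nonzero component in $\ker V=\mathcal E_+$. At an equilibrium, $\sum_jw_{ij}Vx_j$ is a multiple of $x_i$ and is orthogonal to $\ker V$. For a free token it therefore vanishes, and $\sum_jw_{ij}T_{ij}=0$. Moreover, for a free token and any $h\in\mathbb R^d$, there is $u_i\perp x_i$ with $Vu_i=Vh$.

Suppose that two tokens $i\ne j$ are free. Choose $u$ supported on them, with $Vu_i=Vh/\sqrt{w_{ii}}$ and $Vu_j=-Vh/\sqrt{w_{jj}}$. By \eqref{rev}, the $q$-terms in $H(u)$ sum to
\[
2\langle h,Vh\rangle\big(1-w_{ij}/\sqrt{w_{ii}w_{jj}}\big)\ge0.
\]
So all $\ell$-terms vanish, which gives $\langle h,Vx_l\rangle=0$ for every $l$. Since $h$ is arbitrary, all tokens lie in $\mathcal E_+$.

Suppose that only token $i$ is free. Since $T_{ii}\le0$, there is $j\neq i$ with $T_{ij}\ge0$, and so $w_{ij}\ge w_{ii}$. Choose $u$ supported on $i$ with $Vu_i=Vx_j$. Then $H(u)\ge w_{ii}(T_{jj}+\beta T_{jj}^2)$. Since $x_j\perp\ker V$, this is positive once $\beta|\lambda_k|>1$ for all nonzero $\lambda_k$. So this case does not occur.

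If no token is free, then $X$ is second-order critical for the negative definite restriction of $V$ to $(\ker V)^\perp$. Either this space is $\mathcal E_-$, or the previous subsection applies.\qed

%=====================================================================
\section{Proofs for Section~\ref{sec:mixed}}

Put $\lambda:=\lambda_1$ and $\mu:=-\lambda_d$, so that $0<\lambda<\mu$. Constants $c,C>0$ depend only on $\lambda,\mu,\eta$. We first take $\varepsilon$ small and then $\beta$ large.

By Theorem~\ref{thm:main}, a second-order critical configuration has the form $x_i=\cos\theta_i\,e_1+\sin\theta_i\,e_d$. We identify poles with angles and write $\theta_i=a_i+\xi_i$, where $a_i$ is a nearest pole and $|\xi_i|\le\pi/4$. The score is
\[
T(\theta,\phi)=\lambda\cos\theta\cos\phi-\mu\sin\theta\sin\phi
=\tfrac{\lambda+\mu}2\cos(\theta+\phi)+\tfrac{\lambda-\mu}2\cos(\theta-\phi).
\]
Its gradient vanishes only when $\theta$ and $\phi$ are poles on the same axis. Fields tangent to the circle are given by scalars $u_i$, and
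\[
\ell_{ij}(u)=u_iT_\theta+u_jT_\phi,\qquad q_{ij}(u)=2u_iu_jT_{\theta\phi}-T(u_i^2+u_j^2).
\]

A pair is \emph{parallel} if its poles lie on the same axis, and \emph{crossed} otherwise. For a parallel pair with offsets $\xi,\xi'$,
\begin{equation}\label{par}
T=\sigma(\nu\cos\xi\cos\xi'-\nu'\sin\xi\sin\xi')=\sigma\big(\nu-\tfrac12\Psi\big)+O(R^4),
\end{equation}
where $R^2:=\xi^2+\xi'^2$ and $\Psi(\xi,\xi'):=\nu R^2+2\nu'\xi\xi'$. Here $\sigma=1$ for equal poles and $\sigma=-1$ for opposite poles. The pair $(\nu,\nu')$ equals $(\lambda,\mu)$ on the $e_1$-axis and $(-\mu,-\lambda)$ on the $e_d$-axis.

\subsection{Two distinct tokens near one pole}\label{app:crowd}

The \emph{cap} of a pole is the arc $|\xi|\le\varepsilon\beta^{-1/2}$. It is \emph{crowded} if it contains two distinct token positions. The next lemma uses the third derivative of the force between two of its zeros. This idea is due to Polyanskiy, Rigollet and Yao \cite{PRY}, who use it on the isotropic circle.

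\begin{lemma}[Crowded caps]\label{lem:crowd}
There are constants $0<b_-<b_+$, independent of $\varepsilon$, with the following property. Let $X$ be second-order critical, and let token $i$ lie in a crowded cap. Among the tokens $j$ parallel to $i$, let $I$ consist of those with $\sqrt\beta|\xi_j|\le\varepsilon$, and let $M$ consist of those with $b_-\le\sqrt\beta|\xi_j|\le b_+$. Then
\[
\sum_{j\in M}w_{ij}\ge c\sum_{j\in I}w_{ij}>0.
\]
\end{lemma}

\begin{proof}
Let $J$ be the cap and $a$ its pole. Put $w(\theta,\phi):=e^{\beta T(\theta,\phi)}$ and $\mathcal Z(\theta):=\sum_jw(\theta,\theta_j)$. Relabel so that $\theta_1<\theta_2$ lie in $J$. For the field with $u_1=1$, $u_2=-1$ and all other entries zero,
\[
0\ge\beta H(u)=\mathcal Z''(\theta_1)+\mathcal Z''(\theta_2)+\int_{\theta_1}^{\theta_2}\!\!\int_{\theta_1}^{\theta_2}w_{\theta\theta\phi\phi}\,d\theta\,d\phi.
\]
In the variables $\sqrt\beta\,\xi$ and $\sqrt\beta\,\xi'$, the function $e^{-\beta\nu}w$ converges to $e^{-\Psi/2}$ in $C^4$ on compact sets. The mixed fourth derivative of the limit equals $\nu^2+2\nu'^2>0$ at the origin. So the integrand is positive, and $\mathcal Z''(\theta_1)+\mathcal Z''(\theta_2)<0$.

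At an equilibrium, $\mathcal Z'(\theta_1)=\mathcal Z'(\theta_2)=0$, so $\mathcal Z''$ has mean zero on $[\theta_1,\theta_2]$. Hence $\mathcal Z''$ is not convex there, and $\mathcal Z''''(\theta_*)<0$ for some $\theta_*\in J$.

Since $T_{\theta\theta}=-T$, we have $w_{\theta\theta\theta\theta}=\beta^2w\,\Phi$ with
\[
\Phi:=Y^2-6TY+3T^2-4T_\theta^2+T/\beta,\qquad Y:=\beta T_\theta^2.
\]
Thus $\Phi\ge-C$ always, and $\Phi\ge0$ once $Y$ exceeds a constant. For $\theta\in J$,
\[
\lambda|\sin(\phi-a)|-\mu\varepsilon\beta^{-1/2}\le|T_\theta|\le\mu|\sin(\phi-a)|+\mu\varepsilon\beta^{-1/2}.
\]
By the lower bound, we can choose $b_+$ so that $\Phi(\theta_*,\theta_j)\ge0$ for all $j$ crossed with $i$, and for all parallel $j$ with $\sqrt\beta|\xi_j|>b_+$. By the upper bound and \eqref{par}, we can choose $b_-$ so that, for $\varepsilon<b_-$, we have $\Phi(\theta_*,\theta_j)\ge\lambda^2$ for all parallel $j$ with $\sqrt\beta|\xi_j|<b_-$. Then $\mathcal Z''''(\theta_*)<0$ gives
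\[
\lambda^2\sum_{j\in I}w(\theta_*,\theta_j)\le C\sum_{j\in M}w(\theta_*,\theta_j).
\]
For $j\in I\cup M$, the upper bound also shows that $\beta T(\cdot,\theta_j)$ varies by at most $C$ on $J$. We may therefore replace $\theta_*$ by $\theta_i$. The sum over $I$ is positive because $i\in I$.
\end{proof}

\subsection{Dilations with a cutoff}

Given $\rho>0$, call token $i$ \emph{active} if $|\xi_i|>\rho$. Put $\zeta_i:=\xi_i$ for active tokens and $\zeta_i:=0$ for the others. For a constant $L>0$, we use six test fields:
\begin{itemize}
\item for each axis, the field equal to $\zeta_i$ on the tokens of that axis and zero elsewhere;
\item for each pole, the field equal to $\sqrt L\,\zeta_i|\zeta_i|$ on the tokens of that pole and zero elsewhere.
\end{itemize}
The multiplier is $v_i:=-\zeta_i-2L\zeta_i^3$. Write $F_{ij}:=A_{ij}+\beta B_{ij}$, which is symmetric in $i,j$.

\begin{lemma}[Pair estimates]\label{lem:pairs}
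There are $L,\rho_*>0$, depending only on $\lambda$ and $\mu$, such that the following holds for large $\beta$ and all $\rho\le\rho_*$.
\begin{enumerate}
\item For a parallel pair of active tokens, including $i=j$, we have $F_{ij}>\frac\beta2B_{ij}$.
\item For a crossed pair, $F_{ij}\ge c\beta(\zeta_i^2+\zeta_j^2)-C(|\zeta_i|+|\zeta_j|)$.
\item For a parallel pair with $i$ active and $j$ inactive,
\[
F_{ij}\ge\beta\xi_i^2T_\theta^2-C(\xi_i^4+\rho|\xi_i|),\qquad|T_\theta|\ge c|\xi_i|-C\rho.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi:=\xi_i$ and $\xi':=\xi_j$.

\emph{Case 1.} Regard $A_{ij}$ and $B_{ij}$ as functions $A,B$ on the square $|\xi|,|\xi'|\le\pi/4$, by setting $\zeta_i=\xi$ and $\zeta_j=\xi'$. These functions do not depend on $\rho$ or $\beta$.

By \eqref{par}, both $\ell_{ij}$ and $q_{ij}$ of the axis field equal $-\sigma\Psi+O(R^4)$. This field and the part $-\zeta$ of the multiplier therefore contribute to $A$ an analytic function that is $O(R^4)$ and independent of $L$. The pole fields and the rest of the multiplier contribute $L(G+O(R^6))$, where
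\[
G:=-2\nu'\mathbf 1_{\sigma=1}\,\xi|\xi|\,\xi'|\xi'|-2\sigma\nu\xi^2\xi'^2+\sigma R^2\Psi.
\]
The pole fields contribute $O(LR^6)$ to $B$. Hence, in polar coordinates, $A/R^4$ and $B/R^4$ extend continuously to the circle $R=0$. On that circle, $B/R^4=(\Psi/R^2)^2$.

The form $\Psi$ is definite on the $e_d$-axis. On the $e_1$-axis it vanishes when $\xi\xi'=-\lambda R^2/(2\mu)$. There $G=2(\mu-\lambda)\xi^2\xi'^2$ for $\sigma=1$, and $G=2\lambda\xi^2\xi'^2$ for $\sigma=-1$. We can thus fix $L$ so that $A/R^4>0$ at all zeros of $B/R^4$ on the circle $R=0$.

Next we show that $B>0$ for $R>0$. If $\xi'=0$, the axis field has $\ell_{ij}=-\sigma\nu\xi\sin\xi\neq0$, and similarly if $\xi=0$. If $\sigma=1$ and $\xi'=\pm\xi$, it has $\ell_{ij}=-(\nu\pm\nu')\xi\sin2\xi\ne0$. In all other cases, the values $(u_i,u_j)$ of the test fields span $\mathbb R^2$. Then $B=0$ would imply $\nabla T=0$, which fails for $R>0$.

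Lemma~\ref{lem:absorb} now gives $\beta_1$ with $A+\beta_1B>0$ for $R>0$. The claim follows for $\beta\ge2\beta_1$.

\emph{Case 2.} Let $i$ belong to the $e_1$-axis. The axis fields give $B_{ij}\ge\zeta_i^2T_\theta^2+\zeta_j^2T_\phi^2$, where
\[
|T_\theta|=|\mu\cos\xi\cos\xi'-\lambda\sin\xi\sin\xi'|\ge\tfrac{\mu-\lambda}2,\qquad
|T_\phi|=|\lambda\cos\xi\cos\xi'-\mu\sin\xi\sin\xi'|.
\]
Choose $\rho_*$ so that $|T_\phi|\ge\lambda/2$ whenever $|\xi|\le\rho_*$. If instead $|\xi|>\rho_*$, then $i$ is active and $B_{ij}\ge c$. In either case, $B_{ij}\ge c(\zeta_i^2+\zeta_j^2)$. Also $|A_{ij}|\le C(|\zeta_i|+|\zeta_j|)$.

\emph{Case 3.} All fields vanish at $j$, so
\[
F_{ij}=(\xi^2+L\xi^4)(\beta T_\theta^2-T)-(\xi+2L\xi^3)T_\theta.
\]
Insert $T=\sigma\nu\cos\xi+O(\rho)$ and $T_\theta=-\sigma\nu\sin\xi+O(\rho)$, and use $\xi\sin\xi-\xi^2\cos\xi=O(\xi^4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}

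\noindent\textbf{Step 1 (Choice of the cutoff):}
Put $\rho_m:=\varepsilon^{4^m}\beta^{-1/2}$ for $0\le m\le5$, so that $\rho_0$ is the radius of the caps. The caps that are not crowded contain at most four token positions in total. Hence there is $m\in\{0,\dots,4\}$ such that every token in
\[
D:=\{i:\ \rho_{m+1}<|\xi_i|\le\rho_m\}
\]
lies in a crowded cap. Apply Lemma~\ref{lem:pairs} with $\rho:=\rho_{m+1}$. Note that $\rho\le\varepsilon\rho_m$ and $\rho\le\varepsilon\beta\rho_m^3$.

\medskip\noindent\textbf{Step 2 (Nonnegative pairs):}
Pairs of inactive tokens have $F_{ij}=0$. Parallel pairs of active tokens have $F_{ij}>0$. Crossed pairs have $F_{ij}\ge0$, because $\beta\rho\ge\beta\rho_5\to\infty$. If the pair is parallel, $j$ is inactive and $|\xi_i|>\rho_m$, then
\[
F_{ij}\ge c\beta\xi_i^4-C\rho|\xi_i|\ge(c-C\varepsilon)\beta\xi_i^4>0.
\]
Up to order, the only pairs left are the parallel pairs with $i\in D$ and $j$ inactive. These satisfy $F_{ij}\ge-C\varepsilon^2/\beta$.

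\medskip\noindent\textbf{Step 3 (Compensation):}
Let $i\in D$, and let $I,M$ be as in Lemma~\ref{lem:crowd}. The inactive tokens parallel to $i$ belong to $I$. The tokens of $M$ are active and lie outside $D$. For $j\in M$, the axis field satisfies
\[
|\ell_{ij}|\ge\lambda\xi_j^2-2\mu|\xi_i\xi_j|-C\xi_j^4\ge c/\beta,
\]
so $F_{ij}\ge c/\beta$. By Lemma~\ref{lem:crowd},
\[
\sum_{j\in M}w_{ij}F_{ij}+\sum_{j\in I\text{ inactive}}w_{ij}F_{ij}\ge\frac{c-C\varepsilon^2}\beta\sum_{j\in I}w_{ij}>0.
\]
Each unordered pair used here has exactly one member in $D$, so no pair is used twice.

\medskip\noindent\textbf{Step 4 (Conclusion):}
Steps 2 and 3 show that $\sum_{i,j}w_{ij}F_{ij}\ge\sum_{i\text{ active}}w_{ii}F_{ii}$. The right-hand side is positive if any token is active. By \eqref{master}, no token is active, so all tokens lie in the caps. Then $M$ is empty on both axes, and Lemma~\ref{lem:crowd} shows that no cap is crowded.\qed

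\subsection{Proof of Theorem~\ref{thm:pop}}\label{app:pop}

Call $j$ a partner of $i$ if $a_j=a_i^*$. This relation is symmetric. On $\mathcal U_{\mathbf a}$, each $\log w_{ij}$ differs from $\beta\langle a_i,Va_j\rangle$ by at most $2\mu\varepsilon\sqrt\beta\le\sqrt\beta/4$.

\medskip\noindent\textbf{Step 1 (Strict concavity):}
Let $\mathfrak m(\mathbf a)\ge\sqrt\beta$, and let $X\in\mathcal U_{\mathbf a}$, not necessarily planar. For each $i$, the tokens that are not partners of $i$ carry at most a fraction $e^{-\sqrt\beta/2}$ of $Z_i$. The corresponding pairs contribute at most $C\beta e^{-\sqrt\beta/2}\sum_iZ_i|u_i|^2$ to $H(u)$.

For partners, $w_{ij}=e^{\beta|Va_i|}(1+O(\varepsilon^2))$. Let $u_i'$ be the projection of $u_i$ onto $a_i^\perp$, so that $|u_i-u_i'|\le\varepsilon\beta^{-1/2}|u_i|$. Then
\[
q_{ij}(u)+\beta\ell_{ij}(u)^2=2\langle u_i',Vu_j'\rangle-|Va_i|\big(|u_i'|^2+|u_j'|^2\big)+O(\varepsilon)\big(|u_i|^2+|u_j|^2\big).
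\]
On the $e_d$-axis, the main term is at most $-c(|u_i'|^2+|u_j'|^2)$, since $\max_{k<d}|\lambda_k|<\mu$. For $a=\pm e_1$, we sum the main term over all pairs at $a$ and obtain
\[
2\Big\langle\sum_{a_i=a}u_i',V\sum_{a_i=a}u_i'\Big\rangle-2\lambda n_a\sum_{a_i=a}|u_i'|^2\le-2\eta\lambda n_a\sum_{a_i=a}|u_i'|^2.
\]
Hence $H(u)\le-c\sum_iZ_i|u_i|^2$ on the geodesically convex set $\mathcal U_{\mathbf a}$. This set therefore contains at most one equilibrium, and any equilibrium in it is exponentially stable.

\medskip\noindent\textbf{Step 2 (Existence):}
Still assume $\mathfrak m(\mathbf a)\ge\sqrt\beta$, so that the partner of each occupied pole is occupied. The planar configurations with one cluster for each occupied pole form an invariant manifold, with the offsets $\xi_a$ as coordinates. On the cube $|\xi_a|\le\varepsilon\beta^{-1/2}$, formula \eqref{par} gives
\[
\dot\xi_a=\begin{cases}-(\lambda+\mu)\xi_a+O(\beta^{-3/2}),&a=\pm e_1,\\
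-\mu\xi_a-\lambda\xi_{-a}+O(\beta^{-3/2}),&a=\pm e_d.\end{cases}
\]
Since $\mu>\lambda$, the vector field points inward on every face. The cube is thus forward invariant, and it contains an equilibrium by Lemma~\ref{lem:generic}.

\medskip\noindent\textbf{Step 3 (Instability):}
Let $\mathfrak m(\mathbf a)\le-\sqrt\beta$, and suppose that $X\in\mathcal U_{\mathbf a}$ is second-order critical. Then $X$ is planar, and the partners of some token $i$ carry at most a fraction $e^{-\sqrt\beta/2}$ of $Z_i$. Moving this token along the circle with unit speed gives
\[
H=\sum_jw_{ij}\big(\beta T_\theta^2-T\big)(\theta_i,\theta_j)+w_{ii}\big(T_{\theta\phi}+\beta T_\theta^2\big)(\theta_i,\theta_i).
\]
The factor $\beta T_\theta^2-T$ is at least $-\mu$ for partners. For all other $j$ it is at least $\lambda/2$, because either $T\le-\lambda/2$ or the pair is crossed and $|T_\theta|\ge\lambda/2$. The last term is positive on the $e_d$-axis, where $T_{\theta\phi}$ is close to $\lambda$. On the $e_1$-axis it is at least $-\mu w_{ii}$, and there $i$ is its own partner. Therefore
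\[
H\ge Z_i\Big(\tfrac\lambda2\big(1-e^{-\sqrt\beta/2}\big)-2\mu e^{-\sqrt\beta/2}\Big)>0,
\]
a contradiction.\qed

%=====================================================================
\begin{thebibliography}{99}

\bibitem{ABRR} A.~Alcalde, L.~Bungert, K.~Riedl and T.~Roith, Quantifying concentration phenomena of mean-field transformers in the low-temperature regime, arXiv:2605.10931, 2026.

\bibitem{Alt} C.~Altafini, Multistability of self-attention dynamics in transformers, arXiv:2511.11553, 2025.

\bibitem{Alt2} C.~Altafini, Asymptotic analysis of discrete-time self-attention dynamics in transformers, arXiv:2610.13518, 2026.

\bibitem{BPA} G.~Bruno, F.~Pasqualotto and A.~Agazzi, A multiscale analysis of mean-field transformers in the moderate interaction regime, \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{BKKRW} M.~Burger, S.~Kabri, Y.~Korolev, T.~Roith and L.~Weigand, Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization, \emph{Phil. Trans. R. Soc. A} 383 (2025), 20240233.

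\bibitem{CRMB} C.~Criscitiello, Q.~Rebjock, A.~D.~McRae and N.~Boumal, Synchronization on circles and spheres with nonlinear interactions, arXiv:2405.18273, 2024.

\bibitem{GLPR} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet, A mathematical perspective on transformers, \emph{Bull. Amer. Math. Soc.} 62 (2025).

\bibitem{KY} C.~Kuehn and J.~Yoon, Spectral selection in symmetric self-attention dynamics, arXiv:2604.26085, 2026.

\bibitem{Loj} S.~{\L}ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

\bibitem{MTG} J.~Markdahl, J.~Thunberg and J.~Gon\c{c}alves, Almost global consensus on the $n$-sphere, \emph{IEEE Trans. Automat. Control} 63 (2018).

\bibitem{MB} A.~D.~McRae and N.~Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, \emph{SIAM J. Optim.} 34 (2024).

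\bibitem{PRY} Y.~Polyanskiy, P.~Rigollet and A.~Yao, Synchronization of mean-field models on the circle, arXiv:2507.22857, 2025.

\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{Vaswani} A.~Vaswani et al., Attention is all you need, \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
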